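# THE MEMORY REQUIRED FOR NEAR-OPTIMAL $\ell_1$ CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a controller must store to keep the peak response to unit-bounded disturbances within a factor $K$ of the optimal $\ell_1$ norm. Controllers are deterministic and may be nonlinear and time varying. Plants are discrete-time and single-input single-output, in a normal form with at most $n$ distinct, possibly complex, nonminimum-phase zeros in the measurement path. The time constants of the zeros lie between $1$ and $2^n$. For $2\le K\le\sqrt n$, the worst-case number of bits is shown to be exponential in $n/K^2$, up to factors of order $\log K$ in the exponent and a factor polynomial in $n$. Rounded linear time-invariant controllers attain the upper bound. When the zeros lie on a fixed number $m$ of circles about the origin, there is a sharp threshold at $K=2^m$. Above it $O(n^4)$ bits suffice, and below it exponentially many can be necessary.

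**Key words.** $\ell_1$ optimization, mixed objectives, nonlinear output feedback, controller complexity, discrete time

**AMS subject classifications.** 93B52, 93C55, 49N35, 68Q17

## 1. Notation

Sequences are real. One-sided sequences are extended by zero to negative times.

| Symbol | Meaning |
|---|---|
| $\hat x(\lambda)$ | The transform $\sum_t x(t)\lambda^t$. |
| $x*y$, $\langle x,y\rangle$ | Convolution, and the pairing $\sum_t x(t)y(t)$. |
| $\ell_p$ | The one-sided sequences with finite $p$-norm. The same norms are used for two-sided sequences. |
| $\delta_t$, $1_I$ | The unit pulse at $t$, and the indicator of $I$. |
| $c$, $C$ | Positive absolute constants, which may change from line to line. |

## 2. Introduction

Salapaka, Dahleh, and Voulgaris [11] studied the minimization of the $\ell_1$ norm of a scalar closed loop under an $\mathcal H_2$ constraint. They proved that the optimal response is finite and bounded its length a priori. That bound grows without limit as the zeros of the plant approach the unit circle, whereas an $\mathcal H_2$ optimal controller needs no more states than the plant. Some growth is unavoidable: even first-order plants can have $\ell_1$ optimal controllers of arbitrarily high order [9]. A designer needs to know whether large controllers are the price of good peak performance, or only the price of insisting on exact optimality and linearity.

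With state feedback, nonlinearity removes the difficulty. Optimal linear controllers may have arbitrarily high order [7], but memoryless nonlinear controllers perform as well [3, 12]. With output feedback, the corresponding construction uses a set-valued observer [13], whose state is an entire convex set. To our knowledge, it has not been determined how much of this information a controller must keep.

This paper answers that question for the plants of section 4. They have at most $n$ distinct nonminimum-phase zeros, all in the measurement path, with time constants in $[1,2^n]$. Let $S(n,K)$ be the number of bits that suffices, for every such plant, to come within a factor $K$ of the optimal $\ell_1$ norm. The controller may use any deterministic update rule, unlimited computation, and a free clock. We prove that

$$c\,\frac{n}{K^2\log K}-C\log n\ \le\ \log\big(S(n,K)+2\big)\ \le\ C\,\frac{n\log K}{K^2},\qquad 2\le K\le\sqrt n. \tag{2.1}$$

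Thus every constant factor requires exponential memory in the worst case. Polynomial memory cannot guarantee a factor of smaller order than $\sqrt n/\log n$, while a linear controller of order $n(n+1)$ guarantees $\sqrt{en}$.

The obstruction is the number of time scales. If the zeros lie on $m$ circles about the origin, with $m$ fixed, polynomial memory guarantees every factor above $2^m$ and no factor below it. Each time scale therefore costs exactly a factor of two. The plants in the lower bounds have complex zeros. These bounds remain valid if an $\mathcal H_2$ specification is added. The upper bounds concern the peak specification alone.

Several ingredients come from elsewhere. Nearly orthogonal vectors and counting give memory lower bounds in geometric streaming [1, 14]. There the adversary chooses the directions of the data. Here the plant fixes them, and one round of counting gives only the factor two. The main new step is a recursion that doubles this factor at each time scale and is realized by a time-invariant plant. The linear upper bound combines Barvinok's power argument [2] with a pointwise estimate of the kind studied in [4]. The nonlinear upper bound uses the halving algorithm [8] and the familiar factor two of interpolatory estimation [10].

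Section 3 collects three elementary lemmas, and section 4 defines the problem. Section 5 proves the lower bound. Section 6 proves the upper bounds and deduces (2.1) and the threshold. Section 7 gives an example in which nonlinear controllers are exponentially smaller than linear ones.

## 3. Mathematical preliminaries

Let $z_1,\dots,z_n$ be distinct nonzero points of the open unit disc, closed under conjugation. The *time constant* of $z_i$ is $1/\log(1/|z_i|)$. Throughout, all time constants lie in $[1,T]$. Put

$$\hat u(\lambda)=\prod_{i=1}^n(\lambda-z_i),\qquad M=(20T)^n.$$

Let $V$ be the $n$-dimensional space of real sequences that are linear combinations of the sequences $(z_i^t)_{t\ge0}$.

**Lemma 3.1.** *Let $W\subset\ell_2$ have dimension at most $D$ and be invariant under the backward shift $f\mapsto(f(t+1))_{t\ge0}$. Then*

$$f(t)^2\le\frac{D}{t+1}\|f\|_2^2\qquad(f\in W,\ t\ge0).$$

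*Equivalently, the orthogonal projection of $\delta_t$ on $W$ has squared norm at most $D/(t+1)$.*

*Proof.* For an orthonormal basis $(f_i)$ of $W$, let

$$\rho(t)=\sum_i f_i(t)^2=\max\{f(t)^2:f\in W,\ \|f\|_2\le1\}.$$

Then $\sum_t\rho(t)\le D$. The backward shift is a contraction of $W$, so $\rho$ is nonincreasing. Hence $(t+1)\rho(t)\le D$. ∎

**Lemma 3.2.**

(1) *Let $\hat U$ be a nonconstant real monic factor of $\hat u$, with largest time constant $T'$. Then $\|U\|_1\le M$. Moreover, $U$ has a convolution inverse $U^{-1}$ supported on $t\le0$, with*
$$\sum_t e^{|t|/(2T')}|U^{-1}(t)|\le M.$$

(2) *If $T'$ is the largest time constant of $\hat u$, every $v\in V$ satisfies*
$$\sum_t e^{t/(2T')}|v(t)|\le M\|v\|_\infty.$$

*Proof.* The weighted norms are submultiplicative under convolution, and $\|U\|_1\le2^n$. The expansion $(\lambda-z)^{-1}=\sum_{k\ge0}z^k\lambda^{-k-1}$ has weighted norm at most $e^{1/2}(1+2T')\le5T$. This gives (1).

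For (2), write $\hat v=\hat p/\prod_i(1-z_i\lambda)$ with $\deg\hat p<n$. The weighted norm of $p$ is at most $e^{n/2}n2^n\|v\|_\infty$. That of each $(1-z_i\lambda)^{-1}$ is at most $3T$. Multiply these bounds and use $n\le2^n$. ∎

**Definition 3.3.** An *$S$-bit machine*, with real input $y$ and real output $u_c$, is a system

$$\xi(t+1)=F_t(\xi(t),y(t)),\qquad u_c(t)=G_t(\xi(t),y(t)),\qquad t\ge0. \tag{3.1}$$

Here $\xi(0)$ is fixed, $\xi(t)$ belongs to a set with at most $2^S$ elements, and the maps $F_t,G_t$ are arbitrary.

**Lemma 3.4.** *Let $\hat g=\hat p/\hat a$, where $\hat p$ and $\hat a=\prod_{i=1}^D(1-\alpha_i\lambda)$ are real polynomials, $\deg\hat p\le D$, and $|\alpha_i|\le e^{-1/T}$. Let $0<\eta\le Y$. A machine with*

$$O\big(D^2\log(2T)+D\log(2Y/\eta)\big)$$

*bits computes $g*y$ within $\eta\|g\|_1$ for all one-sided $y$ with $\|y\|_\infty\le Y$.*

*Proof.* Recursively choose $s(t)\in\eta\mathbb Z$ with $|(a*s-y)(t)|\le\eta$. Then $\|s\|_\infty\le2Y(1+T)^D$. Store the last $D$ values of $s$, and output $p*s=g*(a*s)$. ∎

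## 4. Problem formulation

A *plant* consists of zeros as in section 3 and a nonzero $h\in V$. Its measured and regulated outputs are

$$y=u*w,\qquad z=h*w-u_c, \tag{4.1}$$

where $w$ is the disturbance and $u_c$ is the control. The plant is stable and has order at most $2n$. Let $\mathcal P_n$ be the class of plants with at most $n$ zeros and time constants in $[1,2^n]$.

The controllers $u_c=q*y$ with $q\in\ell_1$ produce the closed loops

$$\Theta=\{h-q*u:q\in\ell_1\}=\{\phi\in\ell_1:\langle\phi-h,v\rangle=0\text{ for all }v\in V\};$$

see [5]. Any scalar problem of the form considered in [11] with these zeros has the same set $\Theta$ after its $h$ is projected on $V$. Thus (4.1) is a normal form for linear design. For nonlinear design, placing the zeros in the measurement path is part of the model.

Since $h\in V$, the $\mathcal H_2$ optimal closed loop is $h$, and the $\mathcal H_2$ optimal controller is zero. Following [11], set

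$$\nu_\infty=\min_{\phi\in\Theta}\|\phi\|_1,\qquad \nu_\gamma=\inf\{\|\phi\|_1:\phi\in\Theta,\ \|\phi\|_2^2\le\gamma\}.$$

We use the following standard result.

**Theorem 4.1** (see [5, 6]). *We have $\nu_\infty=\max\{\langle h,v\rangle:v\in V,\ \|v\|_\infty\le1\}$. If $v$ is a maximizer, every $\ell_1$ optimal closed loop vanishes wherever $|v(t)|<1$. Some $\ell_1$ optimal closed loop has at most $n$ nonzero terms.*

A controller $\mathcal C$ is switched on at time zero. Its performance is

$$J(\mathcal C)=\lim_{\delta\downarrow0}\ \sup\big\{|z(t)|:\ t\ge0,\ \ w:\mathbb Z\to[-1,1],\ \ |w(s)|\le\delta\text{ for }s<0\big\}.$$

The small prehistory represents an arbitrarily small initial state. It rules out exact unstable cancellation of $u$. For $q\in\ell_1$ we have $J=\|h-q*u\|_1$.

The quantity $S(n,K)$ is *the least $S$ such that every plant in $\mathcal P_n$ admits an $S$-bit controller with $J\le K\nu_\infty$.*

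We count bits because a single real state, with unrestricted updates, can hold any amount of information. A controller of order $d$ implemented with $b$-bit words is a $db$-bit machine.

## 5. A lower bound for all controllers

We first construct a plant whose zero dynamics contain sharp pulses on $m$ time scales. We then use these pulses to build disturbances that a small controller cannot distinguish.

Fix integers $n,m\ge1$ and $S\ge0$, and a number $0<\varepsilon\le1/2$, such that

$$n\ge C_0\,4^m\varepsilon^{-2}\big(m\log(S+2)+\log(n/\varepsilon)\big). \tag{5.1}$$

Here $C_0$ is a sufficiently large absolute constant.

### 5.1. Construction of the plant

Set

$$N=S+1,\qquad L_j=(N+1)^j(n+1),\qquad \Delta=\lceil36nL_m^2/\varepsilon^2\rceil.$$

Let $T_j=L_j$ for $1\le j<m$, and let $T_m=\Delta$. For $1\le j\le m$, put

$$\eta_j=\frac{\varepsilon}{27}\,2^{-j}\Big(\frac23\Big)^{m-j},\qquad\text{so that}\qquad \sum_{j=1}^m9\cdot2^j\eta_j\le\varepsilon. \tag{5.2}$$

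**Lemma 5.1.** *There are a plant in $\mathcal P_n$ whose time constants are $T_1,\dots,T_m$, and two-sided sequences $v_1,\dots,v_m$, with the following properties.*

(1) *$u*v_j=0$, $v_j(0)=1$, and $|v_j(s)|\le e^{s/T_j}$ for all $s$.*

(2) *$|v_j(s)|\le2\eta_je^{s/(2T_j)}$ whenever $s\le T_j$ and $s\ne0$.*

(3) *$(h*v_m)(\Delta)=1$, $\|h\|_2\le\varepsilon/(6L_m)$, and $\nu_\infty=1$.*

*Proof.* The smallest of the $\eta_j$ is $\eta_m$. Let

$$P=\lceil2\Delta\log(1/\eta_m)\rceil,\qquad n_j=\lceil2\eta_j^{-2}\log(4P)\rceil.$$

Choose independent uniform angles $\theta_{ji}\in(0,\pi)$, and put

$$\kappa_j(s)=\frac1{n_j}\sum_{i=1}^{n_j}\cos(\theta_{ji}s).$$

For a nonzero integer $s$, each summand has mean zero. By Hoeffding's inequality, the probability that $|\kappa_j(s)|>\eta_j$ is at most $2e^{-n_j\eta_j^2/2}\le1/(2P)$. Since $\kappa_j$ is even, for each $j$ we can fix distinct angles such that $|\kappa_j(s)|\le\eta_j$ for $1\le|s|\le P$.

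Take the zeros $\exp(-1/T_j\pm\mathrm i\theta_{ji})$. Their number is at most $C4^m\varepsilon^{-2}\log(4P)$, because

$$\sum_j\eta_j^{-2}=729\,\varepsilon^{-2}4^m\sum_j(9/16)^{m-j}.$$

Also $\log(4P)\le C(m\log(S+2)+\log(n/\varepsilon))$. By (5.1) there are at most $n$ zeros, and $\Delta\le P\le2^n$.

Define $v_j(s)=e^{s/T_j}\kappa_j(s)$. It is a combination of the sequences $z_i^{-s}$, which gives (1). For $-P\le s\le T_j$, property (2) follows from the bound on $\kappa_j$. For $s<-P$, it follows from $e^{-P/(2T_j)}\le\eta_j$.

Let $h$ be the orthogonal projection of $\delta_\Delta$ on $V$. Lemma 3.1 gives $\|h\|_2\le\sqrt{n/\Delta}\le\varepsilon/(6L_m)$. The sequence $v(k)=v_m(\Delta-k)$, $k\ge0$, belongs to $V$. Therefore

$$(h*v_m)(\Delta)=\langle h,v\rangle=v(\Delta)=1.$$

By (2), $\|v\|_\infty=1$, so $\nu_\infty\ge1$. Equality holds because $\delta_\Delta\in\Theta$. ∎

### 5.2. Indistinguishable disturbances

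Fix an $S$-bit controller and a time $t_0\ge0$. A *block of level $j$* is an integer interval $[a,a+L_j)$ with $a=t_0+iL_j$ for some integer $i\ge0$. For $j\ge1$, it consists of $N+1$ subblocks of level $j-1$.

For $1\le j<m$, a *pulse* of this block is a two-sided sequence

$$\pi(t)=v_j(t-\tau)\,1_{\{t<a'\}},\qquad a'=a+NL_{j-1},\quad a\le\tau<a'.$$

We call $\tau$ its center. Since $u*v_j=0$ and $\deg\hat u\le n$, the measurement $u*\pi$ is supported in $[a',a'+n)$. The controller therefore learns of the pulse only during the last subblock, after its center has passed.

Define *signals* recursively.

- A signal on a block of level $0$ is $\pm\delta_a$.
- For $1\le j<m$, a signal on a block of level $j$ is a sum of signals on its first $N$ subblocks, plus $\pm2^j\pi$ for one pulse $\pi$ of the block.

The measurement produced by a signal is supported in its block. The *skeleton* $\bar x$ of a signal, or of a sum $x$ of signals, is obtained by replacing each pulse by $\delta_\tau$, where $\tau$ is its center. The skeleton of a signal is also supported in its block.

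Call $x$ *quiet* if $\|\bar x\|_\infty\le1$. Say that $x$ *has value $R$ at $\tau$* if $\bar x(\tau)=R$ and $|\bar x(t)|\le1$ for all $t\ne\tau$.

**Lemma 5.2.** *Let $1\le j\le m$. Fix a block of level $j$ and the controller state at its start. There are a time $\tau$ and two sums $x^+,x^-$ of signals on the first $N$ subblocks such that:*

(1) *$x^\pm$ has value $\pm(2^j-1)$ at $\tau$;*

(2) *the measurements $u*x^+$ and $u*x^-$ leave the controller in the same state after these $N$ subblocks.*

*Proof.* For $0\le j<m$, consider the following statement.

$(A_j)$ For every block of level $j$ and every starting state, there are a time $\tau$, quiet signals $g^\pm$, and signals $\tilde g^\pm$ with value $\pm(2^{j+1}-1)$ at $\tau$. For each sign, $g^\pm$ and $\tilde g^\pm$ lead to the same state at the end of the block.

Statement $(A_0)$ holds with $g^\pm=\tilde g^\pm=\pm\delta_a$.

Suppose that $(A_{j-1})$ holds, and fix its choices for every block and starting state. Each $\sigma\in\{+,-\}^N$ defines a run of the controller: on subblock $i$, use the signal $g^{\sigma_i}$ chosen for the state reached so far. Since $2^N>2^S$, two different sequences $\sigma,\sigma'$ give the same final state.

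Let $i$ be the first index where they differ, say $\sigma_i=+$ and $\sigma_i'=-$. Both runs enter subblock $i$ in the same state, so they have the same associated time $\tau$. In that subblock, replace $g^+$ by $\tilde g^+$ in the first run, and $g^-$ by $\tilde g^-$ in the second. Neither replacement changes the state at the end of this or any later subblock. The resulting sums $x^\pm$ prove the lemma at level $j$.

If $j<m$, let $\pi$ be the pulse of the block with center $\tau$, and set

$$\tilde g^\pm=x^\pm\pm2^j\pi,\qquad g^\pm=x^\mp\pm2^j\pi.$$

Their values at $\tau$ are $\pm(2^{j+1}-1)$ and $\pm1$, respectively. For either sign, the two signals give the same state after $N$ subblocks. They then give the same measurement, $\pm2^ju*\pi$, on the last subblock. This proves $(A_j)$ and completes the induction. ∎

### 5.3. The bound

**Theorem 5.3.** *Under (5.1), there is a plant in $\mathcal P_n$, with zeros on $m$ circles about the origin and with $\nu_\infty=1$, for which every $S$-bit controller satisfies*

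$$J\ge(1-2\varepsilon)2^m.$$

*Proof.* Use the plant of Lemma 5.1. Replace the given controller $\mathcal C$ by $y\mapsto(1+\varepsilon)\mathcal C(y/(1+\varepsilon))$. This is again an $S$-bit machine. Its performance for disturbances bounded by $1+\varepsilon$ is $(1+\varepsilon)J(\mathcal C)$.

Apply Lemma 5.2 to the block of level $m$ starting at $t_0$, with the state reached under zero measurements. Put $t^*=\tau+\Delta$ and

$$w^\pm(t)=x^\pm(t)\mp2^mv_m(t-\tau)\,1_{\{t\le t^*\}}.$$

Regard the last term as a multiple of a pulse of level $m$ with center $\tau$. The skeletons of $w^\pm$ are then bounded by one.

*Size of the disturbances.* Fix $t$ and $1\le j<m$. A pulse of level $j$ contributes at $t$ only if its block ends after $t$. Each block has at most one pulse of its own level. Number the contributing pulses in temporal order by $p=0,1,\dots$. The center of pulse $p$ is at least $t+(p-1)L_j$. By Lemma 5.1(2), their total contribution to $|w^\pm(t)-\bar w^\pm(t)|$ is at most

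$$2^j\cdot2\eta_j\sum_{p\ge0}e^{(1-p)/2}\le9\cdot2^j\eta_j.$$

The single pulse of level $m$ obeys the same bound. Hence $\|w^\pm\|_\infty\le1+\varepsilon$ by (5.2).

The number of pulses does not depend on $t_0$, and all centers are at least $t_0$. By Lemma 5.1(1), the prehistories of $w^\pm$ tend uniformly to zero as $t_0\to\infty$.

*The control at $t^*$.* Up to time $t^*$, the measurements equal $u*x^\pm$. They vanish before $t_0$, lead to the same state at time $t_0+NL_{m-1}\le t^*$, and vanish from then on. Thus $u_c(t^*)$ is the same for both disturbances.

*The regulated output at $t^*$.* For $j<m$, a pulse of level $j$ has $\ell_1$ norm at most $e(1+L_j)\le6L_j$. Each of $x^\pm$ contains $N^{m-j}$ such pulses, so

$$\|x^\pm\|_1\le N^m+\sum_{j=1}^{m-1}6\cdot2^jN^{m-j}L_j\le6\cdot2^mL_m.$$

By Lemma 5.1(3), $|(h*x^\pm)(t^*)|\le\|h\|_2\|x^\pm\|_1\le\varepsilon2^m$. Since $(h*v_m)(\Delta)=1$, it follows that

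$$(h*w^+)(t^*)\le-(1-\varepsilon)2^m,\qquad (h*w^-)(t^*)\ge(1-\varepsilon)2^m.$$

One of the two disturbances therefore gives $|z(t^*)|\ge(1-\varepsilon)2^m$. Letting $t_0\to\infty$, we obtain

$$J(\mathcal C)\ge\frac{1-\varepsilon}{1+\varepsilon}\,2^m\ge(1-2\varepsilon)2^m.\qquad∎$$

This also limits the mixed designs of [11]. For this plant, whenever $\nu_\gamma<(1-2\varepsilon)2^m$, no $S$-bit controller attains the peak level $\nu_\gamma$, even if it is allowed to violate the $\mathcal H_2$ constraint.

## 6. Upper bounds and the threshold

The first subsection shows that linear controllers nearly match Theorem 5.3 in the worst case. The second shows that its factor $2^m$ is exact.

### 6.1. Linear controllers

For $k\ge1$, let

$$D_k=\binom{n+k-1}{k},\qquad K_k=(eD_k)^{1/(2k)}.$$

We begin by replacing a delay of arbitrary length with a filter of bounded order.

**Lemma 6.1.** *For each $t\ge0$ there is $\psi_t$ with $\|\psi_t\|_1\le K_k$ and $\langle\psi_t,v\rangle=v(t)$ for all $v\in V$. It is a combination of at most $D_{2k-1}$ geometric sequences whose ratios have modulus at most $e^{-1/T}$.*

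*Proof.* Take $\psi_0=\delta_0$, which has ratio zero. For $t\ge1$, put

$$r=\frac t{t+1},\qquad p(s)=(1-r)r^s,\qquad \|v\|_*=\Big(\sum_{s\ge0}p(s)v(s)^{2k}\Big)^{1/(2k)}.$$

There are at most $D_k$ products of $k$ zeros, with repetition allowed. The sequences $r^{s/2}v(s)^k$, $v\in V$, therefore lie in a backward-shift-invariant subspace of $\ell_2$ of dimension at most $D_k$. Lemma 3.1 and $r^{-t}\le e$ give

$$|v(t)|\le K_k\|v\|_*. \tag{6.1}$$

Let $v_0$ minimize $\|v\|_*^{2k}/(2k)-v(t)$ over $V$, and put $\psi_t(s)=p(s)v_0(s)^{2k-1}$. Stationarity gives $\langle\psi_t,v\rangle=v(t)$ for all $v\in V$. Taking $v=v_0$ and using (6.1) gives $\|v_0\|_*^{2k-1}\le K_k$. Since $\sum_sp(s)=1$, Hölder's inequality yields $\|\psi_t\|_1\le K_k$. Expanding $v_0^{2k-1}$ proves the last assertion. ∎

**Theorem 6.2.** *Every plant (4.1) with at most $n$ zeros has a stable linear time-invariant controller of order at most $D=n(D_{2k-1}+1)$ with $J\le K_k\nu_\infty$. In particular, order $n(n+1)$ suffices for the factor $\sqrt{en}$.*

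*Proof.* Let $\phi_0$ be $\ell_1$ optimal with at most $n$ nonzero terms, and put $\phi=\sum_t\phi_0(t)\psi_t$. Then $\phi\in\Theta$ and $\|\phi\|_1\le K_k\nu_\infty$. The sequence $h-\phi$ is a combination of at most $D$ geometric sequences, and its transform vanishes at each $z_i$. Hence $\hat q=(\hat h-\hat\phi)/\hat u$ has the form in Lemma 3.4 with this $D$. ∎

We can now prove the first main result.

**Theorem 6.3.** *For $2\le K\le\sqrt n$, the worst-case memory over $\mathcal P_n$ satisfies*

$$c\,\frac{n}{K^2\log K}-C\log n\ \le\ \log\big(S(n,K)+2\big)\ \le\ C\,\frac{n\log K}{K^2}.$$

*Proof.* Take $k=\lceil144n/K^2\rceil$. If $K\le6$, then $k\ge4n$, and $D_k\le2^{n+k-1}$ gives $K_k^2\le2^{3/2}$. If $K\ge6$, then $D_k\le(e(1+n/k))^k$ gives $K_k^2\le e^2(1+K^2/144)$. In both cases $K_k\le0.9K$.

We have $\|h\|_\infty\le\|h\|_2\le\nu_\infty$. By Lemma 3.2, the controller of Theorem 6.2 satisfies

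$$\|q\|_1\le M\|h-\phi\|_1\le M(M+K)\nu_\infty,$$

and its input is bounded by $M$. Apply Lemma 3.4 with $T=2^n$ and $\eta=1/(10M(M+K))$. This gives a controller with $J\le K\nu_\infty$ and $O(D^2n^2)$ bits. The upper bound follows because

$$D_{2k-1}\le(e(1+K^2))^{2k},\qquad k\le145n/K^2,\qquad \log n\le n/K^2+2\log K.$$

For the lower bound, take $\varepsilon=1/4$ and $m=\lfloor\log_2K\rfloor+2$. Then $(1-2\varepsilon)2^m>K$ and $2^m\le4K$. By Theorem 5.3, condition (5.1) must fail for $S=S(n,K)$. Rearranging gives the result. ∎

### 6.2. Nonlinear controllers

Let $\chi\ge1$. A plant has *type $(m,\chi)$* if its zeros can be divided into $m$ nonempty groups, each closed under conjugation, such that time constants within a group differ by a factor of at most $\chi$.

Let $T_j$ now denote the largest time constant in group $j$, with $T_1\le\dots\le T_m$. Let $\hat f_j$ be the monic polynomial whose zeros form that group, and put $U_j=f_j*\dots*f_m$. Given $0<\varepsilon\le1$, set, for this subsection and the appendix,

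$$\eta=\varepsilon M^{-4m-1},\qquad L_j=\lceil2T_j\log(1/\eta)\rceil.$$

Then $L_j\ge n$ and $e^{-L_j/(2T_j)}\le\eta$.

The next lemma splits a measurement into a part explained by a bounded input and a remainder with a short description. Its proof is in the appendix.

**Lemma 6.4.** *Let $\eta\le\alpha\le1/M$ and $1\le\beta\le M$. There is a machine with $O(\chi mn^2\log^2(2nT/\varepsilon))$ bits that has the following property. Suppose that its input $y'$ satisfies*

$$|y'-U_j*w'|\le\alpha\quad\text{on }t\ge0$$

*for some one-sided $w'$ with $\|w'\|_\infty\le\beta$. Then it produces one-sided sequences $b$ and $d$ with*

$$\|b\|_\infty\le\beta+4M\alpha,\qquad |y'-U_j*b-d|\le\eta\quad\text{on }t\ge0.$$

*After each step, its state determines the last $n$ values of $b$ and the last $2L_j$ values of $d$.*

**Theorem 6.5.** *Let $0<\varepsilon\le1$. Every plant (4.1) of type $(m,\chi)$, with $n$ zeros and time constants in $[1,T]$, has a controller with*

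$$J\le(2^m+\varepsilon)\nu_\infty$$

*that uses $O(\chi m^2n^2\log^2(2nT/\varepsilon))$ bits.*

*Proof.* Scale $h$ and the control so that $\nu_\infty=1$. Let $\phi=h-q*u$ be $\ell_1$ optimal. By Lemma 3.2, a dual maximizer satisfies $|v(t)|\le M\eta<1$ for $t\ge L_m$. Hence $\phi$ vanishes there, as in the length argument of [11]. Since $q=u^{-1}*(h-\phi)$ and $u^{-1}$ is supported on $t\le0$, Lemma 3.2 gives

$$\|h\|_1\le M,\qquad \|q\|_1\le2M^2,\qquad \sum_{t\ge L_m}|q(t)|\le M^2\eta. \tag{6.2}$$

*A chain of $m$ machines.* Assume that the prehistory is bounded by $\eta/M$. Put $w_1=w1_{\{t\ge0\}}$ and $y_1=y$, and define

$$\alpha_j=M^{4(j-1)}\eta,\qquad \beta_1=1,\qquad \beta_{j+1}=2\beta_j+4M\alpha_j.$$

For $j\le m$, we have $\alpha_j\le1/M$ and $\beta_{j+1}\le2^j+M^2\alpha_j\le M$. We maintain

$$|y_j-U_j*w_j|\le\alpha_j\ \text{ on }t\ge0,\qquad \|w_j\|_\infty\le\beta_j. \tag{6.3}$$

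This holds for $j=1$. Apply Lemma 6.4 to $y_j$ to obtain $b_j$ and $d_j$, and put $w_{j+1}=w_j-b_j$. Then

$$\|w_{j+1}\|_\infty\le\beta_{j+1},\qquad \|d_j-U_j*w_{j+1}\|_\infty\le2\alpha_j. \tag{6.4}$$

If $j<m$, define

$$y_{j+1}(t)=\sum_{k=0}^{L_j}f_j^{-1}(-k)\,d_j(t+k).$$

We have $f_j^{-1}*U_j=U_{j+1}$, and the omitted tail of $f_j^{-1}$ has $\ell_1$ norm at most $M\eta$. Thus $y_{j+1}$ differs from $U_{j+1}*w_{j+1}$ by at most $2M\alpha_j+M^3\eta\le\alpha_{j+1}$. This proves (6.3) for $j+1$.

Put $\Lambda_1=0$ and $\Lambda_{j+1}=\Lambda_j+L_j$. At time $t$, the machines are updated in order, and machine $j$ processes index $t-\Lambda_j$ if it is nonnegative. The input of machine $j+1$ is then determined by the state of machine $j$. The chain is therefore causal.

*The control.* Fix $t$, and let

$$b_j^t=b_j1_{\{s\le t-\Lambda_j\}},\qquad \omega=w_1-\sum_{j=1}^mb_j^t.$$

At each time, $\omega$ agrees with one of $w_1,\dots,w_{m+1}$. Hence $\|\omega\|_\infty\le\beta_{m+1}$. From $h=\phi+q*u$ we obtain

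$$(h*w_1)(t)=(\phi*\omega)(t)+(q*u*\omega)(t)+\sum_{j=1}^m(h*b_j^t)(t). \tag{6.5}$$

The first term has modulus at most $\beta_{m+1}$. We show that the controller can approximate the others.

For $t-\Lambda_{j+1}<s\le t-\Lambda_j$, we have

$$(u*\omega)(s)=(f_1*\dots*f_{j-1}*U_j*w_{j+1})(s)-\sum_{i>j}(u*b_i^t)(s).$$

By (6.4), the available values of $d_j$ determine the first term on the right within $2M\alpha_j$. The sum involves only the last $n$ values of each $b_i$. Thus $u*\omega$ is known within $2M\alpha_m$ at the last $\Lambda_{m+1}\ge L_m$ times. By (6.2), the second term of (6.5) is known within $4M^3\alpha_m+M^4\eta$.

Next, $(h*b_j^t)(t)=(h_j*b_j)(t-\Lambda_j)$, where $h_j(k)=h(k+\Lambda_j)$ for $k\ge0$. Since $h_j\in V$ and $\|b_j\|_\infty\le M$, Lemma 3.4 computes this value within $M\eta$. It uses $O(n^2\log(2T)+n\log(M/\eta))$ further bits.

Let $u_c(t)$ be the sum of these approximations. The prehistory contributes at most $\eta$ to $h*w$, so

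$$|z(t)|\le2^m+M^2\alpha_m+4M^3\alpha_m+M^4\eta+mM\eta+\eta\le2^m+M^{4m+1}\eta=2^m+\varepsilon.$$

Adding the memories of the $m$ machines and the $m$ filters gives the stated bound. ∎

The second main result follows.

**Theorem 6.6.** *Fix $m\ge1$ and $K\ge1$. Consider the plants in $\mathcal P_n$ whose zeros lie on at most $m$ circles about the origin.*

(1) *If $K>2^m$, each has a controller with $J\le K\nu_\infty$ that uses $O(n^4)$ bits.*

(2) *If $K<2^m$, then for all large $n$ there is one for which $J\le K\nu_\infty$ requires at least $2^{\Omega(n)}$ bits.*

*The implied constants depend only on $m$ and $K$.*

*Proof.* For (1), use Theorem 6.5 with $\chi=1$, $T=2^n$, and $\varepsilon=\min(1,K-2^m)$. For (2), choose $\varepsilon$ with $(1-2\varepsilon)2^m>K$. For a sufficiently small $a>0$, condition (5.1) holds with $S=\lfloor2^{an}\rfloor$ for all large $n$. Apply Theorem 5.3. ∎

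## 7. An example

Theorem 6.3 shows that nonlinearity gains little in the worst case. On a single time scale it can gain exponentially. A *linear controller of order $d$* is a system (3.1) with state in $\mathbb R^d$, zero initial state, and linear maps $F_t,G_t$. It may be time varying, and its arithmetic is exact.

**Proposition 7.1.** *Fix $K>2$. For all large $n$, there is a plant in $\mathcal P_n$, with zeros on one circle, for which $O(n^4)$ bits suffice for $J\le K\nu_\infty$, while every linear controller achieving this bound has order $2^{\Omega(n)}$. The implied constants depend on $K$.*

*Proof.* Use Lemma 5.1 with $m=1$ and $\varepsilon=1/K$, so that $\eta_1=1/(54K)$. Take $d=\lfloor2^{an}\rfloor$ and $S=\lceil d/\eta_1^2\rceil$. Condition (5.1) holds for small $a>0$ and large $n$. Theorem 6.6(1) supplies the nonlinear controller.

Consider a linear controller of order at most $d$. Let $E$ be the $N$-dimensional space spanned by the unit pulses at the times $t_0+i(n+1)$, $0\le i<N$. The state at time $t_0+N(n+1)$ is a linear function of a disturbance in $E$. Let $\Pi$ be the orthogonal projection of $E$ onto the orthogonal complement of its kernel.

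Since $\operatorname{tr}\Pi\le d$, one of these times $\tau$ satisfies $\|\Pi\delta_\tau\|_2^2\le d/N\le\eta_1^2$. Put

$$x=\delta_\tau-\Pi\delta_\tau,\qquad t^*=\tau+\Delta,\qquad w=x-v_1(\cdot-\tau)1_{\{t\le t^*\}}.$$

Lemma 5.1 gives $\|w\|_\infty\le5\eta_1$. Up to $t^*$ the measurement is $u*x$. Since $x$ is in the kernel, $u_c(t^*)=0$. Therefore

$$|z(t^*)|\ge1-\|h\|_2\|x\|_2\ge5/6.$$

Divide $w$ by $5\eta_1$ and let $t_0\to\infty$. This gives $J\ge1/(6\eta_1)=9K$, whereas $\nu_\infty=1$. ∎

## 8. Conclusions

For the output feedback plants considered here, large memory is a cost of peak performance itself. In the worst case it persists for nonlinear and time-varying controllers, and when any fixed loss factor is accepted. For zeros on a fixed number $m$ of circles, the transition between exponential and polynomial memory occurs exactly at the factor $2^m$.

The leading terms in the two bounds of (2.1) differ by a factor of order $\log^2K$, and we have not closed this gap. The lower bounds use complex zeros and leave the case of real zeros open. Theorem 6.5 bounds storage but not computation per step, and its controller uses the known disturbance bound. We do not know whether it extends to multiblock plants.

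## 9. Appendix

*Proof of Lemma 6.4.* Write $U=U_j$ and $L=L_j$. Divide the nonnegative times into consecutive intervals of length $L$, and consider one such interval $I$.

*Free solutions.* A free solution is a sequence $v$ satisfying $U*v=0$ on $I$. Its values on $I$ are determined by the $\deg\hat U$ values preceding $I$. If those values are bounded by one, then on $I$,

$$|v|\le\Gamma:=n(4L)^ne^{\chi L/T_j}. \tag{9.1}$$

Indeed, $\hat U/U(0)=\prod(1-\lambda/z_i)$, where the product is over the zeros of $\hat U$. Its coefficients have $\ell_1$ norm at most $4^n$, since $|z_i|\ge1/e$. The initial values therefore act as a forcing term of $\ell_1$ norm at most $n4^n$. All time constants of $U$ are at least $T_j/\chi$. Hence the first $L$ coefficients of the causal inverse of this product are bounded by $L^ne^{\chi L/T_j}$. This proves (9.1).

*A reference sequence.* Set $r=0$ before $I$. On $I$, recursively choose $r(t)\in\eta\mathbb Z$ so that $|(U*r-y')(t)|\le\eta$. This is possible because $0<|U(0)|<1$.

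For the analysis, define

$$\rho=\big(U*(w'-r)\big)1_I,\qquad \tilde w=w'-U^{-1}*\rho.$$

Then $\|\rho\|_\infty\le2\alpha$, so $\|\tilde w\|_\infty\le\beta+2M\alpha\le\beta+2$. The sequence $\tilde w-r$ is a free solution with initial values bounded by $\beta+2$. In particular, $|r|\le(\beta+2)(1+\Gamma)$ on $I$.

Let $\mathcal N$ be the finite set of free solutions whose initial values lie in

$$(\eta/\Gamma)\mathbb Z\cap[-\beta-2,\ \beta+2].$$

This set does not depend on the input. By (9.1), some $v^\circ\in\mathcal N$ is within $\eta$ of $\tilde w-r$ on $I$. Consequently,

$$|r+v^\circ|\le\beta':=\beta+2M\alpha+\eta\quad\text{on }I. \tag{9.2}$$

*Halving.* At the start of $I$, all members of $\mathcal N$ are candidates. At time $t$, let $g$ be the lower median of the values $v(t)$ over the remaining candidates.

- If $r(t)+g>\beta'$, record $(t,+)$ and delete all candidates with $v(t)\ge g$.
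- If $r(t)+g<-\beta'$, record $(t,-)$ and delete all candidates with $v(t)\le g$.

Recompute the median and repeat until $|r(t)+g|\le\beta'$. By (9.2), $v^\circ$ is never deleted. Each deletion removes at least half of the candidates, so at most $\log_2|\mathcal N|$ records are made during $I$.

Let $g(t)$ be the final median, rounded to $\eta\mathbb Z$, and set $b(t)=r(t)+g(t)$. Then $|b(t)|\le\beta'+\eta\le\beta+4M\alpha$. On $I$, define $d=U*(r-b)$. This gives

$$|y'-U*b-d|=|y'-U*r|\le\eta.$$

*Storage.* The records determine the remaining candidates, and hence $g(s)$, at every elapsed time $s\in I$. The candidates themselves need not be stored. Moreover, $r-b$ equals $-g$ on $I$ and $-b$ before $I$. Thus the records and the $n$ values of $b$ preceding $I$ determine all elapsed values of $d$ on $I$.

Store these data for the current interval and the two preceding ones, together with the last $n$ values of $r$ and $b$. Store times relative to the start of their interval. With $H=\log(2nT/\varepsilon)$, we have

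$$\log(1/\eta)=O(mnH),\qquad \log L=O(H),\qquad \log\Gamma=O(\chi mnH).$$

It follows that $\log|\mathcal N|=O(\chi mn^2H)$. Each record takes $O(H)$ bits, and each of the $O(n)$ stored values takes $O(\chi mnH)$ bits. The total is $O(\chi mn^2H^2)$. On inputs that violate the hypothesis, the machine may be defined arbitrarily. ∎
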